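\documentclass[journal,compsoc,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{A Short Proof and a Correction of the Regret Bound for Thompson Sampling with Change Detection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\IEEEtitleabstractindextext{
\begin{abstract}
We revisit Ghatak's regret theorem for Thompson sampling with change detection (TS-CD) in a two-armed bandit whose means change at Poisson instants. The theorem asserts a success probability, a regret bound, and a vanishing time-averaged regret. With all parameters fixed, as printed, it is false: no policy has vanishing time-averaged regret at a fixed rate of change. We prove the regret bound, restricted to the event that no failure occurs, for every rate of change. We then prove all three assertions when the failure probabilities are calibrated for the whole horizon instead of a single change. The proof is elementary and imports no bandit result. Its main step is one application of the Cauchy--Schwarz inequality to the posterior odds, which replaces the binomial estimates in the usual analysis of Thompson sampling.
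\end{abstract}}
\maketitle

\section{Introduction}
In a multi-armed bandit problem, a player repeatedly picks an arm and sees only the reward of that arm. Thompson sampling (TS)~\cite{thompson} makes this choice by drawing from a posterior distribution for each arm. When the rewards change over time, old observations mislead the posterior, and a natural remedy is to restart whenever a change is detected. Ghatak's TS-CD~\cite{ghatak} runs TS for $T_N$ slots, commits to one arm, and watches that arm through a window of $n_T$ rewards. For changes at rate $\lambda$ and a horizon $T$, put
\[
w=T_N+n_T,\qquad \Psi_T=\frac{\Gamma(T/w,\lambda T)}{\Gamma(T/w)},\qquad
p_{tot}=(1-p_{loc})(1-p_{change})(1-\mathcal P_M).
\]
Here $\Gamma(\cdot,\cdot)$ is the upper incomplete gamma function, and $p_{loc},p_{change},\mathcal P_M\in(0,1)$ are tolerances for three kinds of failure. Theorem~1 of~\cite{ghatak} asserts that, with probability $p_{tot}$, the regret satisfies
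\begin{equation}
\E[\R(T)]=\mathcal O\big(\ln(T_N)\,\lambda T\,\Psi_T\big)
\qquad\text{and}\qquad \E[\R(T)]/T\to0. \label{eq:claim}
\end{equation}

{\bf Related Work:}
The argument in~\cite{ghatak} rests on the logarithmic regret theorem of Agrawal and Goyal~\cite{ag12}, and on an unproved assumption that play counts approximately equal their expectations. A sequel~\cite{ks} uses the same two ingredients. The simplest earlier proof of logarithmic regret for Beta--Bernoulli TS that we know is that of~\cite{ag13}, and we borrow its comparison of play probabilities through posterior odds (Lemma~1 there). That proof needs three further lemmas. Two use Chernoff bounds, while the third splits a binomial sum into four ranges and invokes sharp estimates of partial binomial sums. Our Lemma~\ref{lem:odds} replaces all three, at the price of a larger leading constant. Bounding a posterior's normalizing integral by restriction and convexity is a standard device in posterior contraction~\cite{ggv}. Likelihood-ratio arguments have been applied to TS with finitely many models~\cite{liuli} and with fractional posteriors~\cite{jaiswal}.

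For restarted algorithms, it is customary to work on an event where every alarm is timely~\cite{cao,huang,dal}, and we do so too. That persistent change forces linear regret is also familiar~\cite{besbes,minrusso}. We include a direct argument because it settles which readings of~\eqref{eq:claim} can be true.

\subsection{Contributions and Organization}
\begin{itemize}
\item We give a short analysis of two-armed TS (Lemmas~\ref{lem:odds}--\ref{lem:phase}). One counting inequality controls both the regret of a learning phase and the probability of a wrong commitment. The assumption on play counts and the Lambert function of~\cite{ghatak} are not needed.
\item We deduce a corrected form of~\eqref{eq:claim} with the same probability, bound and limit, and with a constant independent of $\lambda$, $T$ and $T_N$ (Theorem~\ref{thm}). The corrections are that the tolerances cover the whole horizon, and that false alarms and detection delays are counted. The calibration forces $\lambda$ to decrease as $T$ grows.
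\item We do not prove~\eqref{eq:claim} with all parameters fixed, because that statement is false. The limit then fails for every policy, and the bound is either false or trivial (Section~\ref{sec:case}).
\end{itemize}
Section~\ref{sec:model} fixes the model, and Section~\ref{sec:math} contains the entire proof.

\section{The Two-Armed Setting}\label{sec:model}
Let $\tau_0=0$, and let the change instants $\tau_1<\tau_2<\cdots$ form a Poisson process of rate $\lambda>0$ (written both $\lambda_C$ and $\lambda_A$ in~\cite{ghatak}). With $c_l=\lfloor\tau_l\rfloor$, \emph{period} $l$ consists of the slots $c_l<n\le c_{l+1}$. Let $\eta$ be the number of changes in $(0,T]$, where $T$ is an integer.

Within a period, the two mean rewards are constants in $[\mu_{\min},\mu_{\max}]$ that differ by at least $\Delta_\mu>0$. At every change, each mean moves by at least $\Delta_m>0$. The $k$th play of arm $i$ returns its current mean plus $\sigma Z_{i,k}$. The $Z_{i,k}$ are standard Gaussians, independent of each other and of the changes.

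{\bf Regret:}
If arm $a(n)$ is played in slot $n$, then
\[
\R(T)=\sum_{n=1}^T\Big(\max_i\mu_i(n)-\mu_{a(n)}(n)\Big).
\]
Each slot contributes at most $D=\mu_{\max}-\mu_{\min}$.

{\bf TS-CD:}
The parameters are integers $T_N\ge2$ and $N,n_T\ge1$, a threshold $\Delta_C\in(0,\Delta_m)$, and $\epsilon_b\in(0,1/2)$. Let $Q$ be the Gaussian tail function, $L=\mu_{\min}-\sigma Q^{-1}(\epsilon_b)$ and $U=\mu_{\max}+\sigma Q^{-1}(\epsilon_b)$. The algorithm proceeds in \emph{runs}, numbered from $0$, each starting with empty memory.\footnote{We use the classical Beta parameters, as the text of~\cite{ghatak} intends. Line~4 of its pseudocode can produce a nonpositive parameter. We also make explicit the clipping of rewards and the clearing of stored rewards.}
\begin{enumerate}
\item \emph{Learning.} For $T_N$ slots, draw independent $\theta_i\sim\mathrm{Beta}(S_i+1,F_i+1)$ and play the arm with the larger draw. Convert its reward $R$ into a Bernoulli outcome with success probability $(R-L)/(U-L)$, clipped to $[0,1]$. Here $S_i$ and $F_i$ count the successes and failures of arm $i$.
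\item \emph{Selection.} Among the arms played, select the one with the larger average reward.
\item \emph{Monitoring.} Keep playing that arm. After each play, if the run holds at least $N+n_T$ of its rewards, compare the average of the last $n_T$ (the \emph{test window}) with the average of the preceding $N$ (the \emph{reference window}). If they differ by at least $\Delta_C$, raise an alarm and start a new run in the next slot.
\end{enumerate}
An arm of mean $\mu$ yields outcomes with a success probability $\phi(\mu)\in(0,1)$. On $[\mu_{\min},\mu_{\max}]$,
\[
\phi'(\mu)=\frac{\PP(L<\mu+\sigma Z_{1,1}<U)}{U-L}\ge\frac{1-2\epsilon_b}{U-L}.
\]
Hence in every period the success probabilities $p_1$ of the better arm and $p_2$ of the worse arm satisfy
\begin{equation}
p_2+6h\le p_1\le1-6h,\qquad
h=\frac16\min\Big\{\frac{(1-2\epsilon_b)\Delta_\mu}{U-L},\,1-\phi(\mu_{\max})\Big\}. \label{eq:h}
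\end{equation}
We write $\gamma=4h^2$ and $B(n)=\gamma^{-1}\ln(en/\gamma^2)$. A \emph{model constant} depends only on $\sigma,\Delta_\mu,\mu_{\min},\mu_{\max}$ and $\epsilon_b$.

\section{Mathematical Analysis of TS-CD}\label{sec:math}
Call run $l$ \emph{aligned} if its learning phase lies in period $l$. A learning phase inside one period \emph{fails} if it selects the worse arm or plays the better arm fewer than $N$ times. We make the three failure events of~\cite{ghatak} precise as follows.
\begin{itemize}
\item $E_1$: $\tau_{l+1}-\tau_l<w$ for some $0\le l\le\eta$.
\item $E_2$: for some $0\le l\le\eta$, run $l$ is aligned and its learning phase fails.
\item $E_3$: some test up to slot $T$ errs. That is, it raises an alarm with both windows in one period, or stays silent with the reference window in one period and the test window in the next.
\end{itemize}
Let $G$ be the event that none of them occurs.

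We begin with $E_2$, and so with stationary TS. Imagine that the rewards and outcomes of each arm are drawn in advance. Fix $y\in(0,1)$. If the first $k$ outcomes of an arm contain $S$ successes, its posterior density is proportional to $f(x)=x^S(1-x)^{k-S}$. The posterior odds of a draw below $y$ are
\[
O_k=\int_0^y f(x)\,dx\Big/\int_y^1 f(x)\,dx .
\]

\begin{lemma}\label{lem:odds}
Let the arm have success probability $p$. If $p\ge y+3h$, then
\[
\E[O_k]\le\frac{(1-\gamma)^{k+1}}{\gamma(k+1)}\qquad(k\ge0).
\]
If $p\le y-3h$, the same bound holds for $\E[1/O_k]$.
\end{lemma}
\begin{proof}
Let $I=[y+h,y+2h]$. By Cauchy--Schwarz, $h^2\le\int_I f\cdot\int_I(1/f)$, so
\[
O_k\le\frac1{h^2}\int_0^y\!\!\int_I\frac{f(x)}{f(z)}\,dz\,dx .
\]
The ratio $f(x)/f(z)$ is a product of $k$ independent nonnegative factors, each of mean
\[
p\,\frac xz+(1-p)\frac{1-x}{1-z}=1-\frac{(p-z)(z-x)}{z(1-z)}\le1-4h(y+h-x).
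\]
Therefore
\[
\E[O_k]\le\frac1h\int_0^y\big(1-4h(y+h-x)\big)^k\,dx\le\frac{(1-4h^2)^{k+1}}{4h^2(k+1)} .
\]
Exchanging successes with failures gives the second statement.
\end{proof}

Next we turn odds into play counts. Write $O_{i,k}$ for the odds of arm $i$.

\begin{lemma}\label{lem:count}
Let $\{i,j\}=\{1,2\}$ and $p_j\le y-3h$. In $n$ slots of stationary TS, let $V$ count the plays of $j$ made while $i$ has fewer than $m$ plays. Then
\[
\E[V]\le\sum_{k=0}^{m-1}\E[O_{i,k}]+\frac1\gamma\ln\frac{en}{\gamma}.
\]
\end{lemma}
\begin{proof}
First count the plays with $\theta_j\le y$, as in~\cite{ag13}. Given a past in which $i$ has $k$ plays, the two draws are independent, so conditionally
\[
\PP(j\text{ is played},\ \theta_j\le y)\le\PP(\theta_i\le y,\ \theta_j\le y)
=O_{i,k}\,\PP(\theta_i>y\ge\theta_j)\le O_{i,k}\,\PP(i\text{ is played}).
\]
Sum over the slots with $k<m$ and take expectations. Arm $i$ is played at most once for each value of $k$, which gives the first term.

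Now count the plays with $\theta_j>y$. For each $k\ge0$, at most one of them follows exactly $k$ earlier plays of $j$. The posterior mass above $y$ is then at most $1/O_{j,k}$. By a union bound over the slots and Lemma~\ref{lem:odds}, such a play occurs with probability at most $n\E[1/O_{j,k}]\le(n/\gamma)e^{-\gamma(k+1)}$. The expected total is thus at most
\[
\int_0^\infty\min\{1,(n/\gamma)e^{-\gamma u}\}\,du=\frac1\gamma\ln\frac{en}\gamma. \qedhere
\]
\end{proof}

Applied to the arms in one order, this lemma shows that the worse arm is played rarely. In the other order, it shows that the worse arm is played often enough to be recognized.

\begin{lemma}\label{lem:phase}
A stationary learning phase of length $n\ge2$ plays the worse arm at most $B(n)$ times in expectation. If $N\le n/2$, it fails with probability at most $Cn^{-\alpha}$, where $C$ and $\alpha\in(0,1/2]$ are model constants.
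\end{lemma}
\begin{proof}
Label the arms as in~\eqref{eq:h}, and let $K_i$ count the plays of arm $i$. Take $i=1$, $y=p_2+3h$ and $m=n$ in Lemma~\ref{lem:count}, so that $V=K_2$. Lemma~\ref{lem:odds} gives $\sum_k\E[O_{1,k}]\le\gamma^{-1}\ln(1/\gamma)$, whence $\E[K_2]\le B(n)$.

Now take $i=2$, $y=1-h$ and $m=\lceil\ln n/(2\ln(1/h))\rceil$, which is at most $n/2$ because $h\le1/6$. After $k$ outcomes, a posterior draw is distributed as an order statistic of $k+1$ independent uniform variables. It therefore exceeds $y$ with probability at least $h^{k+1}$, and $\sum_{k<m}O_{2,k}\le2h^{-m}\le2\sqrt n/h$. Since $K_2<m$ implies $V=K_1>n/2$, Markov's inequality gives
\[
\PP(K_2<m)+\PP(K_2>n/2)\le\frac4{h\sqrt n}+\frac{4B(n)}n .
\]
Outside these two events, $K_1\ge N$ and $K_1,K_2\ge m$. A wrong selection then requires that, for some $k\ge m$, the average of the first $k$ rewards of some arm reaches the midpoint of the two means. With $\kappa=\Delta_\mu^2/(8\sigma^2)$, this has probability at most $2\sum_{k\ge m}e^{-\kappa k}$. The claim follows with $\alpha=\min\{1/2,\ \kappa/(2\ln(1/h))\}$.
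\end{proof}

Given the change instants, whether a run is aligned is determined before it starts, and the run uses fresh noise and fresh draws. Lemma~\ref{lem:phase} therefore applies to each aligned run, conditionally on the change instants and the past. We can now bound all three failure probabilities.

\begin{lemma}\label{lem:events}
Let $N\le T_N/2$, $d=\min\{\Delta_C,\Delta_m-\Delta_C\}$ and $v=\sigma^2(1/N+1/n_T)$. Then $\PP(E_r)\le\delta_r$ for $r=1,2,3$, where
\[
\delta_1=(1+\lambda T)\lambda w,\qquad
\delta_2=(1+\lambda T)\,CT_N^{-\alpha},\qquad
\delta_3=4Te^{-d^2/(2v)} .
\]
\end{lemma}
\begin{proof}
The gap after $\tau_l$ is independent of $\tau_l$ and is shorter than $w$ with probability at most $\lambda w$. Since $\sum_{l\ge0}\PP(\tau_l\le T)=1+\lambda T$, a union bound gives $\delta_1$. The same sum and Lemma~\ref{lem:phase} give $\delta_2$.

The noise in a test after the $k$th play of arm $i$ is a fixed linear combination of $Z_{i,k-N-n_T+1},\dots,Z_{i,k}$ with law $\mathcal N(0,v)$. An error requires its absolute value to be at least $d$, which has probability at most $2e^{-d^2/(2v)}$. There are at most $2T$ pairs $(i,k)$.
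\end{proof}

\begin{theorem}\label{thm}
Let $T\ge\max\{w,1/\lambda\}$.
\begin{enumerate}
\item[(a)] For all values of the parameters, TS-CD satisfies
\[
\E[\R(T)\one_G]\le3D\big(B(T_N)+n_T\big)\,\lambda T\,\Psi_T .
\]
\item[(b)] Suppose that $N\le T_N/2$, that $n_T\le b\ln T_N$ for a constant $b$, and that
\begin{equation}
3\delta_1\le p_{change},\qquad3\delta_2\le p_{loc},\qquad3\delta_3\le\mathcal P_M. \label{eq:tune}
\end{equation}
Then $\PP(G)\ge p_{tot}$ and
\[
\E[\R(T)\mid G]\le C'\ln(T_N)\,\lambda T\,\Psi_T\le C'\sqrt T,
\]
where $C'$ is a model constant times $(1+b)/p_{tot}$. In particular, $\E[\R(T)\mid G]/T\to0$ as $T\to\infty$ under these conditions, with $b$ and the tolerances fixed.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Let run $l$ occupy the slots $s_l<n\le s_{l+1}$. On $G$, periods $0,\dots,\eta$ have at least $w$ slots each. We show by induction that, on $G$,
\[
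s_l<T\quad\Longrightarrow\quad l\le\eta\ \text{ and }\ c_l\le s_l\le c_l+n_T .
\]
This holds for $l=0$. Suppose it holds for $l$ and that $s_l<T$. Then $s_l+T_N\le c_{l+1}$, so run $l$ is aligned. Since $E_2$ does not occur, the run monitors the better arm of period $l$ and holds at least $N$ of its rewards. Since $E_3$ does not occur, it raises no alarm up to slot $\min\{c_{l+1},T\}$. If it reaches slot $c_{l+1}+n_T\le T$, then $l+1\le\eta$, the test window lies in period $l+1$ and the reference window in period $l$, so it raises an alarm. Hence
\[
\min\{c_{l+1},T\}\le\min\{s_{l+1},T\}\le c_{l+1}+n_T,
\]
which gives the claim for $l+1$.

Up to time $T$, run $l$ thus incurs regret only in its learning phase and in at most $n_T$ slots after $c_{l+1}$. Let $V_l$ count the plays of the worse arm in that phase if the run is aligned, and let $V_l=0$ otherwise. On $G$ we also have $\eta\le k:=\lfloor T/w\rfloor$, so
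\[
\R(T)\one_G\le D\,\one\{\eta\le k\}\sum_{l=0}^\eta(V_l+n_T).
\]
Given the change instants, each $V_l$ has mean at most $B(T_N)$. It remains to take a truncated Poisson mean, as in~\cite{ghatak}:
\[
\E[(\eta+1)\one\{\eta\le k\}]\le\PP(\eta=0)+2\E[\eta\one\{\eta\le k\}]
\le(1+2\lambda T)\,\PP(\eta<k)\le3\lambda T\,\Psi_T .
\]
The last step uses $\PP(\eta<k)=\PP(\tau_k>T)=\Gamma(k,\lambda T)/\Gamma(k)$ and the fact that gamma tails increase with the shape parameter.

(b) By Lemma~\ref{lem:events} and~\eqref{eq:tune}, $\PP(G)\ge1-\max\{p_{change},p_{loc},\mathcal P_M\}\ge p_{tot}$. Dividing (a) by $\PP(G)$ gives the first inequality. Finally, $\lambda^2Tw\le\delta_1\le1$, $\ln T_N\le\sqrt w$ and $\Psi_T\le1$ give the second.
\end{proof}

Part (a) is the rigorous form of the calculation in~\cite{ghatak}, which also takes an expectation against an indicator. For fixed $n_T$, as there, it is $\mathcal O(\ln(T_N)\lambda T\Psi_T)$ at every rate $\lambda$.

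The conditions of part (b) allow a polynomially growing number of changes. Fix $\Delta_C$ and $0<\beta<\alpha/2$, and take
\[
T_N=\lceil\sqrt T\rceil,\qquad N=n_T=\big\lceil4\sigma^2d^{-2}\ln(12T/\mathcal P_M)\big\rceil,\qquad1\le\lambda T\le T^\beta .
\]
Then $n_T=\mathcal O(\ln T_N)$, $\delta_1=\mathcal O(T^{2\beta-1/2})$, $\delta_2=\mathcal O(T^{\beta-\alpha/2})$ and $3\delta_3\le\mathcal P_M$. All the conditions therefore hold for large $T$.

\section{Case-Study: Fixed Parameters}\label{sec:case}
In~\cite{ghatak}, the parameters of TS-CD depend on neither $T$ nor $\lambda$, and any rate below a fixed threshold is allowed. We show that~\eqref{eq:claim} then fails, whichever event of probability $p_{tot}$ is meant. This section is not used in the proof above.

\begin{proposition}\label{prop}
Fix $\lambda>0$, let $H_T$ be any events with $\inf_T\PP(H_T)>0$, and put $r_*=\liminf_{T\to\infty}\E[\R(T)\mid H_T]/T$.
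\begin{enumerate}
\item[(a)] If the two means are $\mu_{\max}$ and $\mu_{\min}$ and they swap at each change, then every policy has $r_*\ge D(1-e^{-2\lambda})/2$.
\item[(b)] In every environment of Section~\ref{sec:model}, TS-CD with fixed parameters has $r_*\ge\Delta_\mu\rho/(2(w+N+1))$, where $\rho=Q(n_T\Delta_C/\sigma)$.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $J$ count the occurrences among $k$ successive events, each of conditional probability at least $q$ given the earlier ones. Then $J\ge qk+X$, where $X$ is a sum of martingale differences with $\E[X^2]\le k/4$. For any event $H$ of positive probability,
\begin{equation}
\E[J\mid H]\ge qk-\frac{\sqrt k}{2\PP(H)}. \label{eq:mart}
\end{equation}

(a) The number of changes in $[n-1,n)$ is independent of the earlier changes and of the choices up to and including slot $n$. It is odd with probability $q=(1-e^{-2\lambda})/2$ and even with probability $1-q\ge q$. One of the two parities makes the choice in slot $n$ wrong. Apply~\eqref{eq:mart} to the slots.

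(b) Cut time into blocks of $w+N+1$ slots. Each block contains a test before its last slot. The newest noise term enters the first such test with weight $\sigma/n_T$, so that test raises an alarm with conditional probability at least $\rho$. The new run then opens with the worse arm with probability $1/2$. Apply~\eqref{eq:mart} to the blocks, with $q=\rho/2$.
\end{proof}

Part (a) refutes the limit in~\eqref{eq:claim}. The lower bound in (b) does not involve $\lambda$, so taking $\lambda$ small refutes the bound in~\eqref{eq:claim} with any constant independent of $\lambda$.

If the constant may depend on $\lambda$, there are two cases. For $\lambda w\le1$, the central limit theorem gives $\liminf_T\Psi_T\ge1/2$, and the bound holds with probability one simply because $\R(T)\le DT$. For $\lambda w>1$, the law of large numbers gives $\Psi_T\to0$, and the bound contradicts (a).

\section{Conclusion}
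The regret analysis of TS-CD reduces to one estimate of posterior odds, one counting inequality, and union bounds. These give the success probability, the regret bound and the limit announced in~\cite{ghatak} once the failure probabilities are calibrated for the horizon. Some correction of this kind is unavoidable, since at a fixed rate of change no policy has sublinear regret in general.

\end{document}
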